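# Explicit alternative problems for maximizing the Bregman divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauh and Matúš reduced the maximization of the Bregman divergence from a Bregman family to the maximization of an implicitly defined function of a direction. This paper determines when such a reduction can be made explicit. The generator is assumed to be the same for all $n$ states, finite and steep at zero, and analytic with positive second derivative on $(0,1)$. For the Shannon generator and the Tsallis generators of order $0<\alpha<1$, two sums over the states suffice: one for the objective and one for the normalization. For every other generator, any problem with the correct maximizing directions needs at least $(n-9)/4$ sums, and $n-1$ suffice. Here formulas are built from arbitrary analytic functions, and sums may be nested in the objective but not in the normalization.

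## 1. Introduction

Fix a set $Z$ of $n\ge2$ states. Write $\mathcal P(Z)$ for the simplex of probability measures (pm's) on $Z$, and $V$ for the space of vectors $u\in\mathbb R^Z$ with $\sum_z u_z=0$. Ay [2] asked for the pm's that have the largest information divergence from an exponential family. Let $\mathcal N\subseteq V$ be the normal space of the family, and take the reference measure to be uniform. Rauh [8] showed that Ay's problem is equivalent to the following one; see also [7].

**Problem 1.1.** Maximize $\overline D(u)=\sum_z u_z\ln|u_z|$ over all $u\in\mathcal N$ with $\sum_z u_z^+=1$.

This problem involves no projection onto the family. It consists of two sums over $Z$, and the family enters only through the linear constraint $u\in\mathcal N$.

Rauh and Matúš [9] extended the equivalence of the global maximizers to Bregman divergences and Bregman families. Their substitute for $\overline D$ is a function $\overline B$, each value of which is the solution of a further optimization problem. They point out that no explicit formula for $\overline B$ is known [9, Sections 5 and 6]. Since any function with the same maximizers as $\overline B$ would serve equally well, this leads to the following question.

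**Problem 1.2.** For which Bregman divergences can an objective and a normalization be written with a number of sums that does not depend on $n$, so that on every subspace $\mathcal N$ they select the directions that maximize $\overline B$?

The present paper solves this problem for the analytic generators of Section 2, which are common to all states, and for the formulas of Definition 3.2. These formulas may contain arbitrary analytic functions and case distinctions. Sums may be nested in the objective, but not in the normalization.

There is exactly one family of positive cases beyond the classical one. For the Tsallis generators $-x^\alpha/\alpha$ with $0<\alpha<1$, two sums suffice once the normalization is changed (Theorem 3.4). For all remaining generators at least $(n-9)/4$ sums are needed (Theorem 6.1). Up to a factor of about four, this is the cost of listing the coordinates of $u$. If the normalization of Problem 1.1 is kept, the lower bound holds for every generator except Shannon's. In particular, it then applies to $\overline B$ itself.

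The counting of sums is modelled on the counting of smooth real messages in distributed computation, as introduced by Abelson [1]. Luo and Tsitsiklis [6] obtained a linear lower bound in that model for a root of a polynomial. The idea of following the level sets of successive messages, used in Lemma 6.2, comes from this literature. Here, however, the function to be computed is not prescribed, and the exceptional generators have to be identified. They belong to the power family that Csiszár [3] singled out, in a different problem, by an axiom of scale invariance. No invariance is assumed below.

Section 2 collects what is needed from [9]. Section 3 defines the length of an alternative problem and treats the Tsallis generators. Section 4 finds an open set of directions on which the maximizers determine the level sets of any smooth objective. Section 5 solves three functional equations. Section 6 proves the lower bound, and Section 7 compares the results with the classical case.

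## 2. Preliminaries: generators and optimal pairs

Throughout, a *generator* is a continuous, strictly convex function $\beta:[0,\infty)\to\mathbb R$ with two properties:

- It is differentiable on $(0,\infty)$, and $l=\beta'$ increases from $-\infty$ to $+\infty$.
- It is real analytic on $(0,1)$, with $l'>0$ there.

Only the values on $[0,1]$ play a role. Put $H(P)=\sum_z\beta(P_z)$, and let $B$ be the Bregman divergence of $H$.

Call $\beta$ a *power generator* of order $\alpha$ if $l'(x)=ax^{\alpha-2}$ on $(0,1)$ for some $a>0$. The conditions at zero force $0<\alpha\le1$. Multiplying $\beta$ by a positive number or adding an affine function changes none of the maximizers considered below. Up to these operations, the power generators are, on $[0,1]$, the *Shannon generator* $x\ln x$ and the *Tsallis generators* $-x^\alpha/\alpha$ with $0<\alpha<1$.

Each subspace $\mathcal N\subseteq V$ is the normal space of a Bregman family $\mathcal E$, which consists of the positive pm's $Q$ with $(l(Q_z))_z\perp\mathcal N$. By [9, Proposition 2.2 and Corollary 2.6],

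$$B(P,\mathcal E)=H(P)-\min\{H(Q):Q\in\mathcal P(Z),\ P-Q\in\mathcal N\}.$$

The unique minimizer is the projection $\Pi_P$.

For $u\in V\setminus\{0\}$, consider the family with normal space $\mathbb Ru$. Then $\overline B(u)$ is the largest divergence from this family among the pm's with $P-\Pi_P\in\mathbb R_{\ge0}u$. It is positive [9, Section 4]. If $H(Q)<H(P)$, then by convexity the minimizer of $H$ on the line through $P$ and $Q$ lies on the same side of $P$ as $Q$. Therefore

$$\overline B(u)=\max\{H(P)-H(Q):P,Q\in\mathcal P(Z),\ P-Q=tu,\ t\ge0\}.\tag{1}$$

A pair that attains (1) is *optimal for $u$*. A pair that maximizes $H(P)-H(Q)$ subject to $P-Q\in\mathcal N$, where $\mathcal N\neq\{0\}$, is *optimal for $\mathcal N$*. The latter pairs are the pairs $(P,\Pi_P)$ with $P$ a global maximizer of $B(\cdot,\mathcal E)$. They are also the pairs that are optimal for some maximizer $u$ of $\overline B$ on $\mathcal N\setminus\{0\}$. This is the equivalence of [9, Theorem 5.1].

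The first lemma restates [9, Theorem 3.2 and Corollary 3.3] for pairs.

**Lemma 2.1.** *Let $(P,Q)$ be optimal for $u$. Then:*

1. *The support of $P$ is $\{z:u_z>0\}$, and the support of $Q$ is $\{z:u_z\ne0\}$.*
2. *There is $c>0$ with $l(P_z)-l(Q_z)=c$ whenever $u_z>0$.*
3. *$\sum_{z:u_z\ne0}u_z\,l(Q_z)=0$.*

*If $u$ has no zero entry and the pair is optimal for $\mathcal N$, then $(l(Q_z))_z\perp\mathcal N$.*

*Proof.* Write $Q=P-tu$ with $t>0$. If $Q_z=0\ne u_z$ for some $z$, then a small decrease of $t$ lowers $H(Q)$, because $l(0+)=-\infty$. Thus $Q$ is positive on the support of $u$, and hence also on that of $P$. Variation of $t$ gives 3, and variation of $Q$ along $\mathcal N$ gives the last statement.

Now add to both $P$ and $Q$ a small element of $V$ that vanishes outside the support of $P$. Optimality shows that $l(P_z)-l(Q_z)$ is constant on this support. The constant is positive, since $P_z>Q_z$ for some $z$. This proves 1 and 2. ∎

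A *plane* will mean a two-dimensional subspace of $V$.

**Lemma 2.2.** *If $u_i\to u\neq0$, then any limit of pairs optimal for $u_i$ is optimal for $u$. The same holds for convergent sequences of planes.*

*Proof.* The limit pair is feasible. Let $(P,Q)$ be any feasible pair of the limit problem with $w=P-Q\ne0$. Choose $w_i\to w$ on the $i$th ray or plane with $\|w_i\|_1=\|w\|_1$. The pairs $(\min(P,Q)+w_i^+,\ \min(P,Q)+w_i^-)$ are feasible for the $i$th problem and converge to $(P,Q)$. The claim follows from the continuity of $H$. ∎

## 3. Alternative optimization problems and their length

**Definition 3.1.** An *alternative problem* consists of a set $S\subset V\setminus\{0\}$ that meets every ray from the origin exactly once, and a function $G:S\to\mathbb R$. It is required that, for every subspace $\mathcal N\ne\{0\}$ of $V$, the functions $G$ and $\overline B$ have the same global maximizers on $S\cap\mathcal N$.

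No relation between the values of $G$ and $\overline B$ is demanded.

**Definition 3.2.** An alternative problem has a *formula with $k$ sums* at $u^*\in S$ if, on a neighbourhood $O$ of $u^*$ in $\mathbb R^Z$, there are functions

$$s_i(u)=\sum_z g_{i,z}(u_z)\qquad(1\le i\le m),$$

$$s_i(u)=\sum_z g_{i,z}\big(u_z,s_1(u),\dots,s_{i-1}(u)\big)\qquad(m<i\le k),$$

such that

$$S\cap O=\{u\in V\cap O:K(s_1,\dots,s_m)=0\},\qquad G=F(s_1,\dots,s_k)\ \text{ on }S\cap O.$$

Here $F$, $K$ and the $g_{i,z}$ are arbitrary real analytic functions, and the derivative of $K(s_1,\dots,s_m)$ along the ray is nonzero at $u^*$.

The *length* of the problem is the least $k$ such that the rays through points having a formula with at most $k$ sums are dense in $V$. It is infinite if there is no such $k$.

The functions may depend on $n$, on $\beta$ and on $u^*$. Thus absolute values and case distinctions cost nothing.

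**Example 3.3.** Let $S_1=\{u\in V:\sum_z u_z^+=1\}$. Then $(S_1,\overline B)$ is an alternative problem for every generator. For the Shannon generator, $\overline B=\ln(1+\exp\overline D)$ on $S_1$, see [8, 9]. In this case both $(S_1,\overline B)$ and $(S_1,\overline D)$ have length at most two.

Now let $0<\alpha<1$. Define a function of one variable by $q_\alpha(w)=-w$ for $w\le0$, and by

$$q_\alpha(w)^{\alpha-1}-\big(q_\alpha(w)+w\big)^{\alpha-1}=1\qquad\text{for }w>0.$$

For $w>0$, the map $y\mapsto y^{\alpha-1}-(y+w)^{\alpha-1}$ has negative derivative and decreases from $\infty$ to $0$. Hence $q_\alpha$ is well defined, and it is analytic away from zero. Put

$$\sigma(u)=\sum_z q_\alpha(u_z),\qquad S_\alpha=\Big\{u\in V\setminus\{0\}:\sum_{z:u_z\ne0}u_z\,q_\alpha(u_z)^{\alpha-1}=0\Big\}.$$

**Theorem 3.4.** *Let $\beta(x)=-x^\alpha/\alpha$ on $[0,1]$, with $0<\alpha<1$. Then $(S_\alpha,\sigma)$ is an alternative problem of length at most two. For $u\in S_\alpha$,*

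$$\overline B(u)=\frac{\sigma(u)^{1-\alpha}}{\alpha},$$

*and the only pair optimal for $u$ is*

$$P_z=\frac{q_\alpha(u_z)+u_z}{\sigma(u)},\qquad Q_z=\frac{q_\alpha(u_z)}{\sigma(u)}.\tag{2}$$

*Consequently, if $\mathcal E$ has normal space $\mathcal N\neq\{0\}$, then $u\mapsto P$ is a bijection from the global maximizers of $\sigma$ on $S_\alpha\cap\mathcal N$ to those of $B(\cdot,\mathcal E)$.*

*Proof.* Let $u\in V\setminus\{0\}$ and $\lambda>0$. Then $\lambda u\in S_\alpha$ if and only if

$$\sum_{z:u_z\neq0} u_z\,y_z(\lambda)^{\alpha-1}=0,\qquad\text{where }y_z(\lambda)=q_\alpha(\lambda u_z)/\lambda.$$

For $u_z<0$, the function $y_z$ is constant. For $u_z>0$, it solves $y^{\alpha-1}-(y+u_z)^{\alpha-1}=\lambda^{1-\alpha}$, so $y_z'<0$. The displayed sum therefore has positive derivative in $\lambda$. It has at most one zero, and such a zero is simple.

Let $(P,Q)$ be optimal for $u$, with $P-Q=tu$ and with $c$ as in Lemma 2.1. Put $b=c^{1/(1-\alpha)}$ and $v=btu$. For $u_z>0$,

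$$(bQ_z)^{\alpha-1}-(bP_z)^{\alpha-1}=b^{\alpha-1}c=1.$$

For the other states, $bQ_z=-v_z$. Thus $bQ_z=q_\alpha(v_z)$ for all $z$, and summation gives $b=\sigma(v)$. Part 3 of Lemma 2.1 says that $v\in S_\alpha$. So the ray meets $S_\alpha$ exactly in $v$, and the pair is given by (2) at $v$.

Finally, $\alpha\beta(x)=x\,l(x)$. Summing over the relevant supports gives

$$\alpha\big(H(P)-H(Q)\big)=\sum_z P_z\big(l(P_z)-l(Q_z)\big)+t\sum_z u_z\,l(Q_z)=c=\sigma(v)^{1-\alpha}.$$

Hence $\overline B$ is a strictly increasing function of $\sigma$ on $S_\alpha$. The two sums that define $S_\alpha$ and $\sigma$ form a formula at every point of $S_\alpha$ without zero entries. ∎

## 4. Directions that maximize $\overline B$ on a plane

Definition 3.1 constrains $G$ only through global maximizers. This section shows that every direction in some open set is a global maximizer on many planes.

The proof uses the structure $\mathbb R_{\mathrm{an}}$, whose definable sets are obtained from polynomials and from analytic functions restricted to compact boxes. The following facts are standard [4].

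- Nonempty definable families of sets have definable selections.
- A definable map on an open set is analytic on a dense open subset.
- A definable set of full dimension has interior points, and one of dimension zero is finite.
- For a definable map, the set $Y_d$ of points with fibre of dimension $d$ is definable, and its preimage has dimension $\dim Y_d+d$.

For $J\subseteq Z$, let $V_J$ consist of the vectors in $V$ that vanish outside $J$.

**Proposition 4.1.** *Let $Z$ be the disjoint union of $I$ and $J$, with $|I|\ge2$ and $|J|\ge3$. There is a nonempty open cone $U\subset V$ of vectors that are positive on $I$ and negative on $J$, and an analytic choice of an optimal pair $(P,Q)$ for each $u\in U$, constant along rays, with the following properties. Write $P-Q=tu$ and $r=(l(Q_z))_z$, and let $c$ be as in Lemma 2.1.*

1. *For each $u\in U$, the space $V\cap r^\perp$ is a hyperplane of $V$. It is spanned by planes on which $\overline B$ has finitely many maximizing rays, one of them being the ray of $u$.*
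2. *Everywhere on $U$, $dc\neq0$, and $l'(P_z)\ne l'(Q_z)$ for all $z\in I$.*

*Proof. Step 1: an open set of planes.* Choose $z_0\in I$ and distinct $y,y'\in J$. Let $Q^0$ be uniform on $Z_0=J\cup\{z_0\}$. Let $\mathcal N_0$ be spanned by $w^0=\delta_{z_0}-Q^0$ and $v=\delta_y-\delta_{y'}$.

If $P-Q\in\mathcal N_0$, then $P$ and $Q$ agree outside $Z_0$ and give the same mass $\mu$ to $Z_0$. By strict convexity,

$$H(P)-H(Q)\le\beta(\mu)+|J|\beta(0)-|Z_0|\,\beta(\mu/|Z_0|).$$

Equality holds exactly when, on $Z_0$, the mass of $P$ sits at one point and $Q$ is constant. The right side increases strictly with $\mu$, and $(\delta_{z_0},Q^0)$ attains its largest value. So every pair optimal for $\mathcal N_0$ has the form $(\delta_z,Q^0)$ with $z\in Z_0$. An element of $\mathcal N_0$ takes one or three values on $J$, whereas $\delta_z-Q^0$ takes two if $z\in J$. Thus $(\delta_{z_0},Q^0)$ is the only optimal pair.

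Let $\mathcal N_1$ be spanned by $v$ and $w^1=w^0+\varepsilon\sum_{z\in I\setminus\{z_0\}}(\delta_z-\delta_{z_0})$, where $\varepsilon>0$ is small. By Lemma 2.2, each pair optimal for $\mathcal N_1$ has $P-Q=aw^1+bv$ with $(a,b)$ close to $(1,0)$, and has $Q$ close to $Q^0$. In particular, $P-Q$ is positive on $I$ and negative on $J$, and $Q$ is not uniform on $Z$.

By Lemma 2.2 again, the last two properties persist on a compact semialgebraic neighbourhood $\Omega$ of $\mathcal N_1$ in the Grassmannian of planes. The pairs optimal for planes in $\Omega$ form a compact set. By Lemma 2.1, their nonzero entries lie in a compact subinterval of $(0,1)$. Therefore the family of these pairs is definable.

*Step 2: a dimension count.* Let $X$ be the definable set of all $(\mathcal N,u)$ such that $\mathcal N\in\Omega$ and $u$ is a unit vector maximizing $\overline B$ on $\mathcal N$. If $(\mathcal N,u)\in X$, then the pairs optimal for $u$ are the pairs optimal for $\mathcal N$ whose difference lies on the ray of $u$. So one can choose definably an optimal pair for each $u$ that occurs in $X$.

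Since $Q$ is not uniform, $V\cap r^\perp$ has dimension $n-2$. By Lemma 2.1, every plane in the fibre of $X$ over $u$ satisfies $u\in\mathcal N\subseteq V\cap r^\perp$. The planes with this property form a projective space of dimension $n-4$. Hence

$$\dim X\le(n-2)+(n-4)=2n-6=\dim\Omega.$$

It follows that the planes with infinitely many maximizing rays form a subset of $\Omega$ of smaller dimension. Remove them. The remaining part of $X$ still has dimension $2n-6$, because every plane contains a maximizer.

Consequently, its fibre over $u$ has dimension $n-4$ for all $u$ in some open subset of the unit sphere of $V$. Such a fibre has interior points in the projective space, so its planes span $V\cap r^\perp$. Shrink the open subset until the chosen pair is analytic, and let $U$ be the cone over it. This proves 1.

*Step 3: nondegeneracy.* The vectors $w=P-Q$, for $u\in U$, form a hypersurface $\Sigma$ of $V$. Suppose that the projection $\Sigma\to\mathbb R^I$ is nowhere a submersion. The projection $V\to\mathbb R^I$ is onto with kernel $V_J$, so $V_J$ is then everywhere tangent to $\Sigma$. Thus, for fixed $w\in\Sigma$, the vector $w'=w+h$ lies in $\Sigma$ for all small $h\in V_J$.

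Let $(P,Q)$ and $(P',Q')$ be the chosen pairs at $w$ and $w'$. Both $P$ and $P'$ are supported on $I$, where $w=w'$. Hence $(P,P-w')$ and $(P',P'-w)$ are pairs of pm's whose values in (1) add up to $\overline B(w')+\overline B(w)$. Both pairs are therefore optimal. Part 3 of Lemma 2.1, applied to the first, shows that

$$\sum_{z\in J}(Q_z-h_z)\,l(Q_z-h_z)$$

does not depend on $h$. So $(x\,l(x))'$ takes the same value at all the points $Q_z-h_z$, $z\in J$. As $|J|\ge3$, one of these points can be varied while another stays fixed. It follows that $x\,l(x)$ is affine, that is, $l(x)=a+b/x$ on $(0,1)$. This is impossible, since $l(0+)=-\infty$ and $\beta(0)$ is finite.

After shrinking $U$, the map $u\mapsto(w_z)_{z\in I}$ is thus a submersion. The equation

$$\sum_{z\in I}l^{-1}\big(l(Q_z)+c\big)=1$$

defines $c$ as an analytic function of $(Q_z)_{z\in I}$, all of whose partial derivatives are negative. Hence $(w_z)_{z\in I}$ is an analytic function of $(Q_z)_{z\in I}$, and $u\mapsto(Q_z)_{z\in I}$ is a submersion as well. Since $|I|\ge2$, so are $u\mapsto(Q_z,c)$ and $u\mapsto(P_z,Q_z)$ for each $z\in I$. The analytic function $l'$ is not constant, so a further shrinking of $U$ gives 2. ∎

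## 5. Functions of finite rank

An analytic function $f(\xi,x)$ on an open rectangle has *finite rank* if $f=\sum_{i=1}^d a_i(\xi)b_i(x)$ with analytic $a_i$ and $b_i$. The least such $d$ is its rank. Equivalently, the functions $f(\cdot,x)$ span a space of finite dimension. Finite rank is preserved by sums, products, partial derivatives and integration in one variable. If the rank is at most $d$, then

$$W_d(f):=\det\big(\partial_\xi^i\partial_x^jf\big)_{0\le i,j\le d}=0.$$

Let $\theta=x\,d/dx$. An analytic function $f$ on a subinterval of $(0,\infty)$ is an *Euler function* if $M(\theta)f=0$ for some nonzero polynomial $M$. Such functions are the linear combinations of terms $x^a(\ln x)^j$ with $a\in\mathbb C$. They extend analytically to $(0,\infty)$, and their antiderivatives are again Euler functions.

A function $f$ is an Euler function if and only if $f(\xi x)$ has finite rank. One direction follows from the explicit form. For the other, the functions $(\xi\partial_\xi)^if(\xi x)=(\theta^if)(\xi x)$ of $x$ all lie in one space of finite dimension. In particular, a positive $f$ for which $f(\xi x)$ has rank one is a multiple of a power of $x$.

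Let $\mathbb K_1$ and $\mathbb K_2$ be the fraction fields of the rings of complex-valued analytic functions on the two sides of the rectangle. Multiplication identifies $\mathcal A=\mathbb K_1\otimes_{\mathbb C}\mathbb K_2$ with a ring of meromorphic functions on the rectangle. This ring contains all functions of finite rank. The following theorem goes back to Rosenlicht [10]; in this form it is stated in [5].

**Unit theorem.** *Let $A_1$ and $A_2$ be reduced commutative algebras with connected spectra over an algebraically closed field. Then every unit of $A_1\otimes A_2$ has the form $a_1\otimes a_2$.*

Thus an analytic function that is a unit of $\mathcal A$ has rank one. The next lemma gives a way to recognize units. An *expansion* is a $\mathbb C$-linear embedding $\iota$ of the fraction field of $\mathcal A$ into a Laurent series field $\mathbb L((\varepsilon))$, with $\mathbb L$ algebraically closed, that maps $\mathcal A$ into $\mathbb L[[\varepsilon]]$ and turns $\partial_x$ into $d/d\varepsilon$.

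**Lemma 5.1.**

1. *If $y\in\mathcal A\setminus\{0\}$ is not a unit, then $\iota y$ has positive order for some expansion $\iota$.*
2. *Let $y$ be a positive analytic function in the fraction field of $\mathcal A$, with $\partial_xy\not\equiv0$. Let $f$ be an Euler function with $f(y)\in\mathcal A$. If $\iota y$ has order $e\ne0$ for some expansion $\iota$, then $f(x)$ is a polynomial in $x^{1/e}$.*

*Proof.* 1. Take a maximal ideal containing $y$, and let $\pi:\mathcal A\to\mathbb L$ be the map to the algebraic closure of its residue field. Consider the Taylor homomorphism of differential algebra,

$$\iota g=\sum_{j\ge0}\pi(\partial_x^jg)\,\varepsilon^j/j!\,.$$

Its kernel is a proper ideal that is stable under $\partial_x$. Suppose that it contains a nonzero element $\sum_i a_i(\xi)b_i(x)$, with $a_1\neq0$ and with the $b_i$ linearly independent. The Wronskian matrix of the $b_i$ is invertible over $\mathbb K_2$, so the kernel contains the unit $a_1$. This is a contradiction. Hence $\iota$ is injective and extends to an expansion. The constant term of $\iota y$ is $\pi(y)=0$.

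2\. The derivation $D=(y/\partial_xy)\,\partial_x$ satisfies $D(f(y))=(\theta f)(y)$. Write $\iota y=\eta^e$ with a series $\eta$ of order one, and write $\iota(f(y))=\sum_{j\ge0}b_j\eta^j$. The derivation corresponding to $D$ multiplies $\eta^j$ by $j/e$.

If $M(\theta)f=0$, then $M(j/e)b_j=0$ for all $j$. So only finitely many $b_j$ are nonzero. Since $\iota$ is injective, the operator $\prod_{j:b_j\ne0}(\theta-j/e)$ annihilates $f$. ∎

**Corollary 5.2.** *Suppose that $l$ is an Euler function on $(0,1)$. Let $y$ take values in $(0,1)$, with $\partial_xy\not\equiv0$. If $y$ and $l(y)$ have finite rank, then $y$ has rank one.*

*Proof.* Otherwise $y$ is not a unit, and Lemma 5.1 shows that $l$ is a polynomial in $x^{1/e}$ with $e>0$. This contradicts $l(0+)=-\infty$. ∎

Part 2 of Lemma 2.1 suggests the change of variables

$$c=l(p)-l(q),\qquad w=p-q\qquad(0<q<p<1).$$

It is locally invertible wherever $\Delta=l'(q)-l'(p)\ne0$. A *chart* is a local inverse $p(c,w)$, $q(c,w)$ on a rectangle, together with the function $R=l(q)$. Implicit differentiation gives the partial derivatives

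$$p_c=q_c=-\frac1\Delta,\qquad p_w=\frac{l'(q)}\Delta,\qquad q_w=\frac{l'(p)}\Delta,\qquad R_c=-p_w.\tag{3}$$

**Proposition 5.3.** *Consider any chart.*

1. *If $l$ is an Euler function and $R(c,t(c)x)$ has finite rank for some positive analytic function $t$, then $\beta$ is a power generator.*
2. *If $l$ is an Euler function and $R(c,\cdot)$ is an Euler function for uncountably many $c$, then $\beta$ is a power generator of order one.*
3. *If $R$ has finite rank, then $\beta$ is a power generator of order one.*

*Proof.* The pair $(p,q)$ ranges over an open set. So an identity $f(p)=f(q)$, with $f$ analytic on $(0,1)$, forces $f$ to be constant. For example, if $p/q$ depends on $c$ only, then (3) gives $p\,l'(p)=q\,l'(q)$. Thus:

$$\text{if }p/q\text{ depends on }c\text{ only, then }\beta\text{ is a power generator of order one.}\tag{4}$$

*Part 1.* Let a tilde denote the substitution $w=t(c)x$. By (3),

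$$\tilde p_x=t'x\tilde R_x-t\tilde R_c.$$

Hence $\tilde p$ and $\tilde q=\tilde p-tx$ have finite rank. So do $l(\tilde q)=\tilde R$ and $l(\tilde p)=\tilde R+c$. By Corollary 5.2, $\tilde q=a(c)g(x)$ and $\tilde p=b(c)h(x)$.

If $g$ and $h$ are proportional, then (4) applies. Otherwise the identity $(b/t)h-(a/t)g=x$ shows that $b/t$ and $a/t$ are constant. Then $\tilde p/\tilde q$ is a nonconstant function of $x$ alone, and $l'(\tilde p)/l'(\tilde q)=\tilde q_x/\tilde p_x$ also depends on $x$ alone. On an open set, $l'(p)/l'(q)$ is therefore a function of $p/q$. Applying $p\partial_p+q\partial_q$ to its logarithm shows that $x\,l''(x)/l'(x)$ is constant. So $\beta$ is a power generator.

*Part 2.* Let $\theta$ act on $w$. For some $d$, the Wronskian of $R,\theta R,\dots,\theta^dR$ vanishes identically in $w$ for uncountably many $c$. It then vanishes everywhere. Take the least $d$ for which it vanishes everywhere. On a smaller rectangle the preceding Wronskian is nonzero. There $M_c(\theta)R=0$ for a monic polynomial $M_c$ whose coefficients are analytic in $c$.

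Differentiate this equation in $c$ and apply $M_c(\theta)$ once more. This gives $M_c(\theta)^2R_c=0$. By (3), $p(c,\cdot)$ and $q(c,\cdot)$ are Euler functions for each such $c$.

Corollary 5.2 now applies to $p(c,\xi x)$ and $q(c,\xi x)$ with $c$ fixed. It shows that both $p(c,\cdot)$ and $q(c,\cdot)$ are nonzero multiples of powers of $w$. Since $p-q=w$, both exponents equal one, and (4) applies.

*Part 3.* By (3), $p$ and $q$ have finite rank, so $W_d(q)=0$ for some $d$. In the variables $(p,q)$,

$$\partial_c=-\frac{\partial_p+\partial_q}\Delta,\qquad\partial_w=\frac{l'(q)\,\partial_p+l'(p)\,\partial_q}\Delta.$$

After multiplication by a power of $\Delta$, the expression $W_d(q)$ becomes an analytic function on $(0,1)^2$. It vanishes on an open set, so $W_d(q)=0$ in every chart.

This identity can be followed to the diagonal $p=q$. Choose $x_0\in(0,1)$ with $l''(x_0)\ne0$. The equation $(l(q+w)-l(q))/w=\mu$ has an analytic solution $q=\kappa(\mu,w)$ near $(\mu,w)=(l'(x_0),0)$. The function $\chi=\kappa(\cdot,0)$ is a local inverse of $l'$.

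Let $(c,w)$ be near $(l'(x_0),1)$ and let $\varepsilon>0$ be small. Then $\kappa(c/w,\varepsilon w)$ is the function $q$ of a chart, evaluated at $(\varepsilon c,\varepsilon w)$, so its determinant $W_d$ vanishes. Letting $\varepsilon\to0$ gives $W_d(\chi(c/w))=0$. By row and column operations, this determinant is a nonzero multiple of $\det(\theta^{i+j}\chi)$. The latter is the Wronskian of $\chi,\theta\chi,\dots,\theta^d\chi$ in the variable $\ln\mu$. Hence $\chi$ is an Euler function.

Extend $\chi$ to $(0,\infty)$. By the identity theorem, and for a suitable antiderivative $\psi$ of $\mu\chi'(\mu)$,

$$\chi(l'(x))=x,\qquad\psi(l'(x))=l(x)\qquad(0<x<1).$$

The function $\psi$ is also an Euler function. Since $l(0+)=-\infty$, there are $x_i\to0$ with $l'(x_i)\to\infty$. Along the values $l'(x_i)$, the nonconstant function $\chi$ tends to $0$ and $\psi$ tends to $-\infty$. So $\chi$ is not a polynomial in $\mu^{1/e}$ for any $e>0$, and $\psi$ is not a polynomial in $\mu^{1/e}$ for any $e<0$.

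Return to the given chart and its ring $\mathcal A$. The functions

$$\mu_1=l'(q)=-p_w/p_c,\qquad\mu_2=l'(p)=-q_w/p_c$$

lie in the fraction field, and their derivatives in $w$ do not vanish identically. Their images under $\chi$ and $\psi$ are $q$, $p$, $R$ and $R+c$, all of which lie in $\mathcal A$. By part 2 of Lemma 5.1, both $\mu_1$ and $\mu_2$ have order zero in every expansion.

It follows that the element $-p_c=1/(\mu_1-\mu_2)$ of $\mathcal A$ never has positive order. By part 1 of that lemma it is a unit, so $\Delta$ is a unit. Then $\mu_1=\Delta p_w$ and $\mu_2=\Delta q_w$ lie in $\mathcal A$, and they are units too.

By the unit theorem, $\mu_2/\mu_1=a(c)g(w)$, and $1-a(c)g(w)=\Delta/\mu_1$ has rank one. Hence $a$ or $g$ is constant.

If $a$ is constant, applying $\partial_c$ to $\ln(\mu_2/\mu_1)$ shows that $l''/l'$ is constant. This is impossible, because $l'$ is unbounded near zero. If $g$ is constant, applying $\partial_w$ shows that $l''/(l')^2$ is constant. Then $1/l'$ is affine. It vanishes at zero, so $l'(x)$ is a multiple of $1/x$. ∎

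## 6. The lower bound

The following theorem is the main result. Together with Example 3.3 and Theorem 3.4, it answers Problem 1.2.

**Theorem 6.1.** *Let $\beta$ be a generator as in Section 2, let $|Z|=n$, and measure length as in Definition 3.2.*

1. *If $\beta$ is not a power generator, then every alternative problem has length at least $(n-9)/4$.*
2. *If $\beta$ is not a power generator of order one, then every alternative problem of the form $(S_1,G)$ has length at least $(n-9)/4$.*
3. *The problem $(S_1,\overline B)$ always has length at most $n-1$.*

The proof rests on a lemma that turns a short formula into a statement about rank. In the lemma, $S$ is a small piece of the hypersurface described by a formula with $k$ sums. Differentials are taken on $S$.

**Lemma 6.2.** *Assume that no point of $S$ has a zero entry. Let $\tau:S\to\mathbb R^2$ be analytic and not constant on any open set. Let $\rho_z(\tau,x)$, $z\in Z$, be analytic functions such that, at every point of $S$,*

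$$\sum_z u_z\,\rho_z(\tau(u),u_z)=0,\qquad\sum_z\rho_z(\tau(u),u_z)\,du_z\in\operatorname{span}(ds_1,\dots,ds_k).\tag{5}$$

*Then for each $u^\circ$ in a dense open subset of $S$ there is an analytic curve $\gamma$, with $\gamma(0)=\tau(u^\circ)$ and $\gamma'(0)\ne0$, with the following property. For all but at most $2k+4$ states $z$, the function $\rho_z(\gamma(\xi),x)$ has finite rank near $(0,u_z^\circ)$.*

*Proof.* Call the indices $0,m,m+1,\dots,k$ *stages*, and put $s^{(j)}=(s_1,\dots,s_j)$. Let $u^\circ$ be a point near which the maps $s^{(j)}$ and $(s^{(j)},\tau)$ have constant rank on $S$ for all stages $j$. Such points form a dense open set.

Let $j$ be the last stage at which $(s^{(j)},\tau)$ has larger rank than $s^{(j)}$. It exists because stage $0$ has this property. Let $L$ be the local fibre of $s^{(j)}$ in $S$ through $u^\circ$. The restriction of $\tau$ to $L$ has constant rank $d\in\{1,2\}$. The equation $K=0$ gives a nontrivial relation among $ds_1,\dots,ds_m$, so

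$$\dim L\ge(n-2)-(k-1)=n-k-1.$$

If $j=k$, put $j'=k$ and $\varphi_z=\rho_z$. Otherwise, let $j'$ be the next stage and put $\varphi_z=\partial_x(x\rho_z)$. In both cases, near $u^\circ$,

$$\sum_z\varphi_z(\tau(u),u_z)\,du_z\in\operatorname{span}(ds_1,\dots,ds_{j'}).\tag{6}$$

For $j=k$ this is assumed in (5). For $j<k$, the choice of $j$ implies that the components of $d\tau$ lie in the span in (6). Then (6) follows by differentiating the first identity in (5).

Write $g'_{i,z}$ for the derivative of $g_{i,z}$ in its first argument. By the chain rule, the gradients of $s_1,\dots,s_{j'}$ in $\mathbb R^Z$ span the same space as the vectors $(g'_{i,z})_z$, $i\le j'$. The normal space of $S$ is spanned by the all-ones vector and a combination of the first $m$ gradients. Thus (6) gives

$$\big(\varphi_z(\tau(u),u_z)\big)_z\in\operatorname{span}\big\{(1)_z,\ (g'_{1,z})_z,\ \dots,\ (g'_{j',z})_z\big\}.\tag{7}$$

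Every sum that occurs as an argument of some $g_{i,z}$ with $i\le j'$ is constant on $L$. Hence, on $L$, the $z$th entry of each spanning vector in (7) depends on $u_z$ only.

Choose local coordinates on $L$ that consist of $d$ components of $\tau$ and of some entries $u_z$, $z\in Z'$. Then $|Z'|\ge n-k-3$, and $\tau$ depends only on the first $d$ coordinates. Varying the first coordinate defines the curve $\gamma$. The entries $x_z=u_z$, $z\in Z'$, can be chosen in small intervals, independently of each other and of the curve parameter $\xi$.

Fix these entries. By (7), the vector $(\varphi_z(\gamma(\xi),x_z))_{z\in Z'}$ stays in one space of dimension at most $k+1$ as $\xi$ varies. So the functions

$$\xi\mapsto\varphi_z(\gamma(\xi),x_z),\qquad z\in Z',$$

span a space of dimension at most $k+1$, for every choice of the $x_z$.

If $\varphi_z(\gamma(\xi),x)$ had infinite rank for $k+2$ states in $Z'$, one could choose their entries $x_z$ successively so as to obtain $k+2$ independent functions. Hence it has finite rank for all but at most $(k+3)+(k+1)$ states of $Z$. If $j<k$, integration in $x$ and division by $x$ give the same conclusion for $\rho_z$. ∎

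*Proof of Theorem 6.1.* Suppose that $(S,G)$ has length less than $(n-9)/4$. Every formula has at least one sum, so $n\ge14$. Split $Z$ into sets $I$ and $J$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Take $U$, $P$, $Q$, $t$, $c$ and $r$ from Proposition 4.1. Some point of $S\cap U$ has a formula with $k<(n-9)/4$ sums, and then

$$2k+4<\min(|I|,|J|).\tag{8}$$

Work on a small piece of $S\cap U$ around this point. It is an analytic hypersurface of $V$, transversal to the rays.

Let $u$ lie in this piece, and let $\mathcal N$ be one of the planes in part 1 of Proposition 4.1. By Definition 3.1, $u$ is an isolated maximizer of $G$ on the curve $S\cap\mathcal N$. So $G$ is not constant near $u$, and $dG$ vanishes on $T_uS\cap\mathcal N$. Since $\mathcal N=\mathbb Ru\oplus(T_uS\cap\mathcal N)$, these lines span $T_uS\cap r^\perp$.

Pass to a smaller piece on which $dG\neq0$. There $\sum_z r_z\,du_z$ is a multiple of $dG$. Together with Lemma 2.1, this gives

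$$\sum_z u_zr_z=0,\qquad\sum_z r_z\,du_z\in\operatorname{span}(ds_1,\dots,ds_k).\tag{9}$$

*Part 1.* By part 2 of Proposition 4.1, after a further shrinking there are charts with functions $R^z$, $z\in I$, such that

$$r_z=R^z(c,tu_z)\quad(z\in I),\qquad r_z=l(-tu_z)\quad(z\in J).$$

The function $c$ is constant along rays, so its differential does not vanish on $S$. Lemma 6.2 therefore applies with $\tau=(c,t)$. By (8), each of its curves gives finite rank for at least one state $z\in I$ and at least one state of $J$. There are three cases.

- On some curve, $c$ is nonconstant and $t$ is constant. Then $R^z$ has finite rank on a rectangle, and part 3 of Proposition 5.3 applies.
- On some curve, both $c$ and $t$ are nonconstant. The state in $J$ shows that $l$ is an Euler function. Parametrize a piece of the curve by $c$. Then $R^z(c,t(c)x)$ has finite rank, and part 1 of Proposition 5.3 applies.
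- On every curve, $c$ is constant. Then $t$ parametrizes each curve. So $l$ is an Euler function, and for each $u^\circ$ some $R^z(c(u^\circ),\cdot)$ is an Euler function. The values $c(u^\circ)$ are uncountable in number and $I$ is finite, so part 2 of Proposition 5.3 applies to one of the charts.

In each case $\beta$ is a power generator. This proves 1.

*Part 2.* By part 1, it remains to exclude the case $S=S_1$ and $\beta(x)=-x^\alpha/\alpha$ with $0<\alpha<1$. Let $\lambda=c^{1/(1-\alpha)}t$. By the proof of Theorem 3.4, $\lambda u\in S_\alpha$, and $r$ is a nonzero multiple of the vector with entries $q_\alpha(\lambda u_z)^{\alpha-1}$. This vector therefore satisfies (9) as well.

The function $\lambda$ is not constant on any open subset of $S_1\cap U$. Otherwise $\lambda(u)\cdot(u+h)$ would lie in $S_\alpha$ for all small $h\in V_J$. Then $\sum_{z\in J}|u_z+h_z|^\alpha$ would be constant in $h$, although it is strictly concave.

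Apply Lemma 6.2 with $\tau=(\lambda,0)$ and $\rho_z=q_\alpha(\lambda x)^{\alpha-1}$. A state in $I$ shows that $q_\alpha^{\alpha-1}$ is an Euler function on an interval of positive numbers, and hence on $(0,\infty)$. In any chart,

$$R(c,w)=-c\,q_\alpha\big(c^{1/(1-\alpha)}w\big)^{\alpha-1}.$$

So $R(c,\cdot)$ is an Euler function for every $c$, and $l$ is one too. Part 2 of Proposition 5.3 gives $\alpha=1$, a contradiction.

*Part 3.* Consider a small neighbourhood of a vector without zero entries. By Lemmas 2.1 and 2.2, all entries of the optimal pairs, other than $0$ and $1$, stay in a compact subinterval of $(0,1)$. Hence $\overline B$ is definable on this neighbourhood. It follows that $\overline B$ is analytic on a dense open cone in $V$. There, $n-1$ coordinates of $u$ can serve as the sums. ∎

## 7. Comparison to the classical case

The table gives the least possible length of an alternative problem for the generators of Section 2.

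| Generator | Normalization $\sum_z u_z^+=1$ | Any normalization in Definition 3.2 |
|---|---|---|
| Shannon | at most $2$ | at most $2$ |
| Tsallis, $0<\alpha<1$ | between $(n-9)/4$ and $n-1$ | at most $2$ |
| all others | between $(n-9)/4$ and $n-1$ | between $(n-9)/4$ and $n-1$ |

The lower bounds use Definition 3.1 only for planes. They therefore hold even if an alternative problem is required to work only for Bregman families of codimension two. They do not depend on the uniqueness conjecture [9, Conjecture 4.3].

The proofs also explain why Problem 1.1 is short. An optimal pair depends on $u$ through two global unknowns, the step size $t$ and the multiplier $c$. For the Shannon generator, $c$ fixes the ratio $P_z/Q_z$, so that $P$ is proportional to $u^+$. For a Tsallis generator, rescaling the pair sets $c=1$, and the remaining unknown can be absorbed into the normalization of $u$. Proposition 5.3 shows that no other generator allows the unknowns to be separated from the entries of $u$ in a comparable way.

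The bounds concern exact formulas, and they say nothing about the cost of numerical approximation. Definition 3.2 covers neither nested sums in the normalization nor double sums whose inner terms depend on the outer summation index. These extensions remain open, as do non-analytic or state-dependent generators and the best constant between $1/4$ and $1$.

## References

[1] H. Abelson: Lower bounds on information transfer in distributed computations. *J. ACM* 27 (1980), 384–392.

[2] N. Ay: An information-geometric approach to a theory of pragmatic structuring. *Ann. Probab.* 30 (2002), 416–436.

[3] I. Csiszár: Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Ann. Statist.* 19 (1991), 2032–2066.

[4] L. van den Dries and C. Miller: Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996), 497–540.

[5] D. B. Jaffe: Functorial structure of units in a tensor product. *Trans. Amer. Math. Soc.* 348 (1996), 4339–4353.

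[6] Z.-Q. Luo and J. N. Tsitsiklis: On the communication complexity of solving a polynomial equation. *SIAM J. Comput.* 20 (1991), 936–950.

[7] F. Matúš and J. Rauh: Maximization of the information divergence from an exponential family and criticality. In: *Proc. IEEE ISIT 2011*, 903–907.

[8] J. Rauh: Finding the maximizers of the information divergence from an exponential family. *IEEE Trans. Inform. Theory* 57 (2011), 3236–3247. arXiv:0912.4660.

[9] J. Rauh and F. Matúš: Maximizing the Bregman divergence from a Bregman family. *Kybernetika* 56 (2020), 875–885. Statement numbers refer to arXiv:2001.08813.

[10] M. Rosenlicht: Toroidal algebraic groups. *Proc. Amer. Math. Soc.* 12 (1961), 984–988.
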